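# Estimating the Size of a Branching Cascade from Dependent and Unequal Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain letter spreads along a tree that is seen only through the copies people post, each showing a path to the root. Chierichetti, Kleinberg and Liben-Nowell estimated the size of this tree assuming that all signers post independently with the same probability. They found that their data violate this assumption, and asked whether it can be relaxed.

We show that for branching cascades two weak conditions can replace it: each signer posts with conditional probability at least $\delta$, and without foreknowledge of the subsequent spread. Posting may otherwise depend on the past in any way, even adversarially. For an $n$-node critical Galton–Watson tree with an unknown offspring law of finite variance, we give a parameter-free estimator that is consistent when $\delta\ge n^{-2/3}\log^3 n$. The exponent is optimal even for independent posting. We obtain the optimal exponent for power-law offspring as well. For fixed $\delta$, we also treat bounded-degree cascades with unknown, changing growth rates, provided that the members of each generation are exchangeable and the cascade stays wide for long enough. Foreknowledge cannot be allowed: estimation becomes impossible if childless signers may post at a different rate from the rest.

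## 1 Introduction

When a petition travels by e-mail, each signer adds a name and forwards the list. The signers form a tree $T$, which nobody sees in full. A few of them post their copies publicly. We call these nodes *exposed*, and we call a node *revealed* if it lies on the path from the root to an exposed node. The *observed tree* consists of the revealed nodes, with the exposed ones marked. Liben-Nowell and Kleinberg [13] assembled such trees for real petitions, and Golub and Jackson [8] showed that nearly critical branching processes, conditioned on being large, reproduce their shape. The first thing one wants to learn from the observed tree is how many people signed.

**Estimation Under Independent Posting.** Chierichetti, Kleinberg and Liben-Nowell [3] gave an answer for *$\delta$-sampling*, in which nodes are exposed independently with a common unknown probability $\delta$. They estimate $\delta$ by the exposed fraction of the internal nodes of the observed tree. Their guarantees cover arbitrary bounded-degree trees, and critical finite-variance Galton–Watson trees when $\delta\ge n^{-1/2+\epsilon}$.

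They also found that real posting does not behave this way. In their Iraq-War petition, internal nodes near the leaves are exposed about seven times as often as the others, plausibly because friends share mailing lists and reply to all. This matters, because their estimator treats every exposed internal node as a coincidence between two unrelated posts. They left open the problem of estimation under dependent and unequal posting.

Related work also takes sampling to be independent or uniform. This includes size estimation for partially ordered sets [2] and transmission forests [9], and limit theory for the subtree spanned by marked nodes [14]. In phylodynamics, identifiability has been studied for birth–death models with independent sampling at time-dependent rates [4, 6].

**A General Model of Posting.** We grow the cascade one node at a time. At the start only the root is pending. In each step:

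1. A *rule* chooses a pending node $v$.
2. A fresh coin $B_v$ is tossed, with $\Pr[B_v=1]=\delta$.
3. The rule decides whether $v$ is exposed. It must expose $v$ if $B_v=1$.
4. The number $\xi_v$ of children of $v$ is drawn, and these children become pending.

The rule is an arbitrary randomized function of the entire history. We call $\delta$ its *floor*. The estimator sees only the observed tree, and is not told the rule, the coins or the order of the steps.

Every process in which each node posts with conditional probability at least $\delta$, before its children are drawn, has this form. The model thus includes reply-to-all bursts, hidden mailing-list memberships passed between friends, rates that drift over time, and an adversary who is trying to mislead us. The actual fraction of exposed nodes may be far larger than $\delta$.

**Our Results: Critical Cascades.** Suppose that the $\xi_v$ are independent copies of a variable $\xi$ of mean one, so that $T$ is a critical Galton–Watson tree. We say that $\xi$ has *index* $2$ if its variance is finite and nonzero. It has *index* $\alpha\in(1,2)$ if $\Pr[\xi>x]\sim ax^{-\alpha}$ for some $a>0$. We condition on $|T|=n$.

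Our main result, Theorem 3.3, gives a single estimator $\hat n$ such that $\hat n/n\to1$ in probability, uniformly over all rules, whenever
$$\delta\ge n^{-\alpha/(\alpha+1)}\log^3n .$$
The estimator needs no knowledge of $\delta$, $\alpha$ or the offspring law. Theorem 5.1 shows that for $\delta=O(n^{-\alpha/(\alpha+1)})$ no estimator is accurate to a constant factor, even under plain $\delta$-sampling. So dropping independence and equal rates moves the threshold by at most a polylogarithmic factor.

The method is capture–recapture. It is classical that one of the two lists may be biased if the other is a random sample [15]. Here we have no second list, and everything we see was selected by the biased one. The main step is to extract from the observed tree a representative sample on which the rule has almost no influence.

**Our Results: Extensions and Limits.** Section 4 removes criticality. Generations may grow and shrink in an unknown way, as long as the members of a generation are exchangeable and degrees are bounded. Given the floor, a second estimator counts any wide generation that is followed by $\tilde O(1/\delta)$ sufficiently wide ones. That many generations are necessary, up to a logarithmic factor.

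Unlike [3], we always assume something about the tree. Theorem 5.1 shows that this is unavoidable. It also shows that steps 3 and 4 above cannot be interchanged. Corollary 3.4 shows that they can be interchanged if each poster also reports its number of children.

## 2 The Core of the Observed Tree

For an integer $L\ge1$, the *core* $R_L$ is the set of nodes that have a revealed descendant exactly $L$ generations below them. The plan is as follows. Whether $v$ has a descendant $L$ generations below it *in $T$* is independent of the history before $\xi_v$ is drawn. If $L$ is large, the coins alone almost always reveal such a descendant when one exists. Extra exposures then have little room to change the core.

We first collect some standard facts. In Sections 2 and 3, the constants $c,C>0$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on the offspring law. Let $f(z)=\mathbb E z^\xi$ and $\varphi(u)=f(1-u)-(1-u)$. The quantity $(1-u)^x-1+ux$ vanishes for $x\in\{0,1\}$ and is comparable to $\min(ux,u^2x^2)$ for integers $x\ge2$. Taking expectations gives
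$$\varphi(u)\asymp u^\alpha\qquad(0<u\le1).\tag{1}$$

Let $S_n$ be a sum of $n$ independent copies of $\xi$. The cycle lemma [5, 11] states that $\Pr[|T|=n]=\Pr[S_n=n-1]/n$. It also states that, given $|T|=n$, the multiset of offspring numbers is distributed as the multiset of summands given $S_n=n-1$.

We consider only large $n$ congruent to $1$ modulo the greatest common divisor of the support of $\xi$, since other residues cannot occur. The local limit theorem [7] gives $\Pr[S_n=n-1]\ge cn^{-1/\alpha}$ for these $n$, and $\max_x\Pr[S_m=x]\le Cm^{-1/\alpha}$ for all $m$. Hence
$$\Pr[|T|=n]\asymp n^{-1-1/\alpha},\qquad \mathbb E\min(|T|,N)\le CN^{1-1/\alpha},\tag{2}$$
and, by a union bound over the summands,
$$\Pr\big[\max_v\xi_v>\Delta\ \big|\ |T|=n\big]\le Cn\Pr[\xi>\Delta].\tag{3}$$

Let $Y_v^+$ indicate that $v$ has a descendant $L$ generations below it in $T$. Let $Y_v^-$ indicate that some descendant between $L$ and $2L-1$ generations below $v$ has coin $1$. Under every rule,
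$$Y_v^-\le \mathbf 1[v\in R_L]\le Y_v^+ .\tag{4}$$
Write $p_L$ and $p_L^-$ for the means of $Y^+$ and $Y^-$ at the root of the unconditioned tree, and put $L_0=\delta^{-(\alpha-1)/\alpha}$.

**Lemma 2.1.** *For all $L\ge1$, we have $p_L\asymp L^{-1/(\alpha-1)}$ and $p_L^-\ge(1-CL_0/L)\,p_L$.*

*Proof.* The first estimate is classical. The function $g(u)=1-f(1-u)=u-\varphi(u)$ is increasing and concave, and $p_{t+1}=g(p_t)$ with $p_0=1$. Concavity gives $p_{t+1}\ge g(1)p_t$. By (1),
$$p_{t+1}^{1-\alpha}-p_t^{1-\alpha}\asymp \varphi(p_t)/p_t^\alpha\asymp1,$$
so $p_t\asymp(t+1)^{-1/(\alpha-1)}$.

For the second estimate we may assume $L\ge2L_0$. Let $q_t$ be the probability that some node in generations $0,\dots,t-1$ has coin $1$. This sequence is nondecreasing, with $q_0=0$ and $q_{t+1}=\delta+(1-\delta)g(q_t)$. Thus
$$q_{t+1}-q_t=\delta(1-q_t)-(1-\delta)\varphi(q_t).$$
By (1), there is a constant $b\in(0,1/2]$ such that this increment is at least $\delta/4$ while $q_t\le b\delta^{1/\alpha}$. Since $L\delta/4\ge\delta^{1/\alpha}/2$, we get $q_L\ge b\delta^{1/\alpha}\ge p_\ell$ for some integer $\ell\le CL_0$.

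Now $p_L^-$ is the $L$-th iterate of $g$ at $q_L$, so $p_L^-\ge p_{L+\ell}$. Finally,
$$\frac{p_{L+\ell}}{p_L}=\prod_{t=L}^{L+\ell-1}\Big(1-\frac{\varphi(p_t)}{p_t}\Big)\ge1-\frac{C\ell}{L}.\qquad\square$$

Close relatives enter the core together, so concentration requires some spacing. Call a random set $S$ of nodes *$L$-spaced* if:

- membership of $v$ in $S$ is determined by the history before $\xi_v$ is drawn; and
- no member lies between $1$ and $2L-1$ generations below another.

The *block* of $v$ consists of the nodes $0$ to $2L-1$ generations below $v$, with their offspring numbers and all their coins except $B_v$. It determines $Y_v^+$ and $Y_v^-$.

**Lemma 2.2.** *Let $S$ be $L$-spaced. The unconditioned process can be coupled with independent copies $\tau_1,\tau_2,\dots$ of the root's block so that the $i$-th member of $S$ to be processed has block $\tau_i$.*

*Proof.* We use the familiar device of drawing the randomness in advance. Draw all the $\tau_i$ and hide them from the rule. When the $i$-th member of $S$ is processed, assign $\tau_i$ to it, and read each variable of its block from $\tau_i$ when the process asks for it. Draw all other variables afresh.

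The blocks of distinct members are disjoint, so no variable is assigned twice. Given the history, the requested variable has not yet been read and has its original law. The construction therefore has the law of the original process. $\square$

The rule can choose $|S|$ after seeing some of the blocks, so we take a union bound over its possible values.

**Lemma 2.3.** *Let $S$ be $L$-spaced. In the unconditioned process, the following holds with probability at least $1-4n^{-6}$. If $|S|\le n$, then for all $\gamma\in(0,1]$,*
$$\big||S\cap R_L|-p_L|S|\big|\le\Big(\frac{CL_0}{L}+\gamma\Big)p_L|S|+\frac{C\log n}{\gamma}.\tag{5}$$

*Proof.* Fix $j\le n$ and a sign. By Bernstein's inequality, the sum of $Y^\pm$ over $\tau_1,\dots,\tau_j$ is within $C(\sqrt{jp_L\log n}+\log n)$ of its mean, except with probability $2n^{-7}$. This deviation is at most $\gamma jp_L+C\gamma^{-1}\log n$ for every $\gamma\in(0,1]$. Take a union bound over $j$ and the sign, set $j=|S|$, and apply (4) and Lemma 2.1. $\square$

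## 3 Estimation

The core samples every large spaced set at nearly the same unknown rate $p_L$. To learn this rate we need a spaced set whose size we know. We get one by thinning the exposed nodes.

- Going down from the root, *keep* an exposed node if none of its $2L-1$ nearest proper ancestors is kept. Let $K_L$ be the set of kept nodes.
- Let $D_L=|K_L\cap R_L|$. If $D_L>0$, set $\hat n_L=|K_L|\,|R_L|/D_L$.
- Let $m_L=\min(D_L,|R_L|/L)$, and let $V$ be the set of revealed nodes. Return $\hat n=\hat n_L$ for the largest $L$ with $m_L\ge\log^2|V|$. If $|V|\le1$ or there is no such $L$, return $|V|$.

The set $K_L$ is $L$-spaced, because membership depends only on the exposures of a node and its ancestors.

We first bound the error for all $L$ at once. The same argument shows that the core represents the whole population. To state this, let the rule also decide in step 3 whether $v$ belongs to a set $A$. For example, $A$ may be the signers from a given country, and these may post far more often than the others.

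**Theorem 3.1.** *Let the offspring law be critical of index $\alpha\in(1,2]$, and fix any rule with floor $\delta>0$. Given $|T|=n$, the following holds with probability $1-O(n^{-2})$. For every $L$ with $m_L>0$ and*
$$\epsilon_L:=\frac{L_0}{L}+\sqrt{\frac{\log n}{m_L}}\le c,$$
*we have*
$$\Big|\frac{\hat n_L}{n}-1\Big|\le C\epsilon_L\qquad\text{and}\qquad\Big|\frac{|A\cap R_L|}{|R_L|}-\frac{|A|}{n}\Big|\le C\epsilon_L .$$

*Proof.* For each $L\le n$, split the nodes into $2L$ classes by depth modulo $2L$. Each class is $L$-spaced, and so is its intersection with $A$. Together with the sets $K_L$, this makes $O(n^2)$ sets. By Lemma 2.3, inequality (5) holds for all of them except with unconditional probability $O(n^{-4})$. By (2), the failure probability given $|T|=n$ is $O(n^{-2})$.

Assume that there is no failure. Summing (5) over the classes gives
$$\big||R_L|-p_Ln\big|\le\Big(\frac{CL_0}{L}+\gamma\Big)p_Ln+\frac{CL\log n}{\gamma},\tag{6}$$
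and the same right side bounds $\big||A\cap R_L|-p_L|A|\big|$.

Take $\gamma=\sqrt{(\log n)/m_L}$. Then $\gamma^{-1}\log n=\gamma m_L$, which is at most both $\gamma D_L$ and $\gamma|R_L|/L$. For small $\epsilon_L$, inequality (5) for $K_L$ and inequality (6) yield
$$D_L=(1+O(\epsilon_L))\,p_L|K_L|,\qquad |R_L|=(1+O(\epsilon_L))\,p_Ln .$$
Likewise $|A\cap R_L|=p_L|A|+O(\epsilon_Lp_Ln)$. Taking ratios proves both claims. $\square$

### 3.1 A suitable lag exists

It remains to show that the rule cannot make $K_L$ small. A node with coin $1$ is kept unless it lies in the block of another kept node, and a small number of blocks cannot cover much of the tree.

**Lemma 3.2.** *Let $\delta\ge n^{-\alpha/(\alpha+1)}\log^3n$, and set*
$$L_*=\big\lceil n^{(\alpha-1)/(\alpha+1)}\big\rceil,\qquad j=\big\lfloor \tfrac18 n^{1/(\alpha+1)}\log^3n\big\rfloor .$$
*Given $|T|=n$, we have $|K_{L_*}|>j$ with probability $1-o(1)$, uniformly over rules with floor $\delta$.*

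*Proof.* Put $h=2L_*$ and $\Delta=\lceil n^{1/\alpha}\log n\rceil$. By (3), we may assume that no node has more than $\Delta$ children. Call a node *free* if it is not between $1$ and $h-1$ generations below a kept node. Suppose that $|T|=n$ and $|K_{L_*}|\le j$. We bound the unconditional probabilities of two cases.

Suppose first that at least $n/2$ nodes are free. Whether a node is free is known before its coin is tossed, so the coins of successive free nodes can be read from one independent sequence. A free node with coin $1$ is kept. Hence the first $\lceil n/2\rceil$ terms of the sequence contain at most $j\le\delta n/8$ ones. This has probability at most $e^{-c\delta n}$.

Otherwise the blocks of the kept nodes contain more than $n/2$ nodes. Apply Lemma 2.2, and let $W_i$ be the size of $\tau_i$ after each node's children beyond the first $\Delta$ are deleted, with their descendants. In this case $W_1+\dots+W_j>n/2$.

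Let $s=\mathbb E\min(\xi,\Delta)^2\le C\Delta^{2-\alpha}$ and $\theta=1/(4h(\Delta+hs))$. Let $a_t$ be the logarithm of the moment generating function, at $\theta$, of the size of the first $t$ generations of the truncated tree. Then $a_0=0$ and
$$a_{t+1}=\theta+\log\mathbb E\,e^{a_t\min(\xi,\Delta)}.$$
If $a_t\le2\theta h$, then $a_t\Delta\le1$. Using $e^x\le1+x+x^2$ for $0\le x\le1$, we get
$$a_{t+1}\le\theta+a_t+sa_t^2\le a_t+2\theta .$$
By induction $a_h\le2\theta h$. Since $hj=o(n)$, Markov's inequality bounds the probability of this case by
$$e^{2\theta hj-\theta n/2}\le e^{-\theta n/4}.$$

With $\kappa=(\alpha-1)/(\alpha(\alpha+1))>0$, we have $h\Delta=O(n^{1-\kappa}\log n)$ and $h^2s=O(n^{1-2\kappa}\log n)$. Hence $\theta n\ge cn^\kappa/\log n$. Both cases have superpolynomially small probability, and by (2) this remains true after conditioning. $\square$

**Theorem 3.3.** *Let the offspring law be critical of index $\alpha\in(1,2]$. For every $\epsilon>0$,*
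$$\Pr\big[\,|\hat n-n|>\epsilon n\ \big|\ |T|=n\big]\to0\qquad(n\to\infty),$$
*uniformly over all rules with floor $\delta\ge n^{-\alpha/(\alpha+1)}\log^3n$.*

*Proof.* Work on the events of Lemma 3.2 and of the proof of Theorem 3.1. We have $L_0/L_*\le(\log n)^{-3(\alpha-1)/\alpha}\to0$ and $p_{L_*}\asymp n^{-1/(\alpha+1)}$. Inequalities (5) and (6) with $\gamma=1/4$ give
$$D_{L_*}\ge c\log^3n,\qquad |R_{L_*}|\ge cn^{\alpha/(\alpha+1)},\qquad |R_{L_*}|/L_*\ge cn^{1/(\alpha+1)} .$$
Thus $m_{L_*}\ge\log^2n\ge\log^2|V|$, and the algorithm chooses some $L\ge L_*$.

Also $|V|\ge|R_{L_*}|\ge\sqrt n$ for large $n$, so the chosen $L$ has $m_L\ge\frac14\log^2n$. Therefore $\epsilon_L\le L_0/L_*+2/\sqrt{\log n}\to0$, and Theorem 3.1 applies. $\square$

### 3.2 Posters who report their number of children

People who recruit many signers may also be more likely to post. We can allow this if we can learn each poster's number of children.

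**Corollary 3.4.** *Suppose that the rule sees $\xi_v$ before deciding whether to expose $v$, and must still expose $v$ if $B_v=1$. Suppose also that $\xi_v$ is observed for every exposed $v$. Then Theorem 3.3 holds with a modified choice of $K_L$.*

*Proof.* Going down from the root, *select* an exposed node that has a child if none of its $2L$ nearest proper ancestors is selected. Let $K_L$ be the set of all children of selected nodes. It is $L$-spaced, and both $|K_L|$ and $K_L\cap R_L$ are observed. Section 2 and the size bound of Theorem 3.1 apply unchanged.

In Lemma 3.2, call a node free if it lies in no block of a member of $K_{L_*}$. A free node with $B_v=1$ and $\xi_v\ge1$ is selected and adds at least one member. The lemma therefore holds with $j$ reduced by the constant factor $1-f(0)$. The proof of Theorem 3.3 is then the same. $\square$

## 4 Cascades with Changing Growth Rates

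A cascade may grow, peak and decline while its posting rate also changes. We now show how to separate the two effects.

An *exchangeable cascade* is grown one generation at a time. The coins of generation $t$ are tossed, and the rule exposes a set containing all nodes with coin $1$. The vector of offspring numbers of the generation is then drawn. Its law may depend on the whole history, but must be invariant under permutations of the generation. Examples include Galton–Watson processes in an arbitrary varying environment, and trees in which prescribed offspring numbers are dealt out at random within each generation.

Let $N_t$ be the size of generation $t$, and let $E_t$ be its number of exposed nodes. Fix a target generation $d$ and $\epsilon,\delta\in(0,1/2]$. Put
$$H=\Big\lceil\frac2\delta\log\frac{400}{\epsilon\delta^2}\Big\rceil,\qquad U=d+2H,\qquad \eta=\frac{\epsilon\delta^2}{3600H^2}.$$
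The *class* of a node in generation $t\in[d,U]$ is the generation of its nearest exposed proper ancestor. If it has no such ancestor in generations $d,\dots,t-1$, its class is $d-1$. Let $M(j,t)$ be the number of exposed nodes of class $j$ in generation $t$. These numbers are observed.

The idea is related to Kac's return-time formula [12]. Children inherit, approximately, their parents' share of a generation, and a line of descent rarely runs for long without an exposure. So the unknowns $x_t=1/N_t$ should nearly satisfy
$$E_jx_j=\sum_tM(j,t)x_t\quad(j\ge d),\qquad \sum_tM(d-1,t)x_t=1 .$$
We solve the first system backwards from a crude guess. The floor makes the recursion forget everything about the guess except its scale, and the last equation fixes the scale.

- Set $x_t=1/E_t$ for $d+H<t\le U$.
- For $j=d+H,\dots,d$ in turn, set $x_j=E_j^{-1}\sum_{t=j+1}^UM(j,t)x_t$.
- Return $\hat N_d=x_d^{-1}\sum_{t=d}^UM(d-1,t)x_t$, or $0$ if a division by zero occurs.

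**Theorem 4.1.** *Consider any exchangeable cascade, any rule with floor $\delta$, and any $k,W\ge1$. Let $\mathcal W$ be the event that generations $d,\dots,U$ each have at least $W$ nodes, none with more than $k$ children. For an absolute constant $C$,*
$$\Pr\big[\mathcal W\text{ and }|\hat N_d-N_d|>\epsilon N_d\big]\le CH^2e^{-\eta^2W/(3k)} .$$

*Proof.* Let $a(j,t)$ be the fraction of generation $t$ that has class $j$, and let $m(j,t)=M(j,t)/N_t$. Put $e_t=E_t/N_t$ for $t\ge d$, and $e_{d-1}=1$. Put $r(j,j)=e_j$, and $r(j,t)=a(j,t)-m(j,t)$ for $t>j$.

*Step 1: concentration.* We claim that on $\mathcal W$, outside an event of the stated probability, all $d-1\le j<t\le U$ satisfy
$$|a(j,t)-r(j,t-1)|\le\eta,\qquad m(j,t)\ge\delta a(j,t)-\eta,\qquad e_t\ge\delta/2 .\tag{7}$$
The first inequality is trivial for $t=d$. For $t>d$, the class-$j$ nodes of generation $t$ are the children of a set forming a fraction $r(j,t-1)$ of generation $t-1$.

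Condition on the history through the exposures of generation $t-1$, and on that generation's multiset of offspring numbers. This fixes $N_t$. The number of children of the set is now the sum of a sample without replacement, with mean $r(j,t-1)N_t$. Its moment generating function is at most that of the corresponding sample with replacement [10, Theorem 4]. If all offspring numbers are at most $k$, Bernstein's bound gives failure probability at most $2e^{-\eta^2N_t/(3k)}$.

The other two inequalities each fail with conditional probability at most $e^{-2\eta^2N_t}$, by Hoeffding's inequality for the coins of generation $t$. A union bound proves the claim. From now on we assume (7), and the argument is deterministic.

*Step 2: an exact Markov kernel.* Fix $j\in[d-1,d+H]$. For $j<t\le U$, let $h_t=\max(\delta,m(j,t)/a(j,t))$, with $h_t=\delta$ if $a(j,t)=0$. By (7), $|h_ta(j,t)-m(j,t)|\le\eta$. Define $b_j=e_j$ and $b_t=(1-h_t)b_{t-1}$, and set
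$$\pi_j(t)=h_tb_{t-1}/e_j\quad(j<t\le U),\qquad \pi_j(U+1)=b_U/e_j .$$
This is a probability distribution, and $\pi_j(U+1)\le(1-\delta)^H$.

Let $u_t=|b_t-r(j,t)|$, so that $u_j=0$. Since $|b_{t-1}-a(j,t)|\le u_{t-1}+\eta$, we have
$$u_t\le(1-h_t)(u_{t-1}+\eta)+\eta,\qquad |e_j\pi_j(t)-m(j,t)|\le h_t(u_{t-1}+\eta)+\eta .$$
Adding these and telescoping over at most $3H$ values of $t$ gives
$$\pi_j(U+1)+\sum_{t=j+1}^U\Big|\pi_j(t)-\frac{m(j,t)}{e_j}\Big|\le\theta:=\frac{18H\eta}{\delta}+(1-\delta)^H .\tag{8}$$
The choices of $H$ and $\eta$ give $H\theta/\delta\le\epsilon/100$. Here we use $He^{-\delta H}\le(2/\delta)e^{-\delta H/2}$.

*Step 3: comparison.* Put $y_t=N_tx_t$ for $d\le t\le U$, and $y_{d-1}=\sum_tm(d-1,t)y_t$. Then
$$y_j=\sum_{t=j+1}^U\frac{m(j,t)}{e_j}\,y_t\qquad(d-1\le j\le d+H),$$
and $\hat N_d/N_d=y_{d-1}/y_d$ provided that $y_d>0$. For $t>d+H$ we have $y_t=1/e_t\in[1,2/\delta]$.

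Define $z_t=y_t$ for $d+H<t\le U$, define $z_{U+1}=1$, and let $z_j=\sum_t\pi_j(t)z_t$ for $j\le d+H$. All the $z_j$ lie in $[1,2/\delta]$. By (8),
$$|y_j-z_j|\le(1+\theta)\max_{j<t\le U}|y_t-z_t|+2\theta/\delta .$$
Iterating at most $3H$ times, with $3H\theta\le1$, gives $|y_j-z_j|\le17H\theta/\delta$.

*Step 4: forgetting.* The value $z_j$ is the expectation of $z$ at the first position beyond $d+H$ of a Markov chain with kernel $\pi$ started at $j$. The chain can be generated by scanning $t$ upwards and jumping to $t$ with the probability $h_t\ge\delta$ that belongs to its current position.

We use Doeblin's coupling for the chains started at $d-1$ and $d$, driving both by the same uniform variable at each $t$. At each $t\in[d+1,d+H]$, both jump to $t$ with probability at least $\delta$, and afterwards they agree. Hence
$$|z_{d-1}-z_d|\le(2/\delta)(1-\delta)^H\le2\theta/\delta .$$
It follows that $|y_{d-1}-y_d|\le36H\theta/\delta\le0.36\epsilon$ and $y_d\ge1-0.17\epsilon$. Therefore $|y_{d-1}/y_d-1|\le\epsilon$. $\square$

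**Corollary 4.2.** *Fix $\epsilon,\delta\in(0,1/2]$ and $k$. Consider exchangeable cascades with deterministic but unknown generation sizes, $n\to\infty$ nodes, and at most $k$ children per node. Suppose that, for every fixed $h$, all but $o(n)$ nodes lie in generations $d$ with $N_d,\dots,N_{d+h}\ge\log^3n$. Then an estimator depending only on $\epsilon$ and $\delta$ is within $2\epsilon n$ of $n$ with probability $1-o(1)$, uniformly over rules with floor $\delta$.*

*Proof.* Sum $\hat N_d$ over those $d$ for which $E_d,\dots,E_{d+2H}\ge\log^2|V|$. By Chernoff bounds, with probability $1-o(1)$ we have $|V|\ge\delta n/2$, and every generation with $N_t\ge\log^3n$ has $E_t\ge\log^2n$. The omitted generations then hold $o(n)$ nodes. Every included generation satisfies $\mathcal W$ with $W=\frac12\log^2n$. Apply Theorem 4.1 and a union bound over at most $n$ generations. $\square$

The hypothesis holds, for example, for geometric growth followed by geometric decline, at any fixed rates.

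## 5 Limits of Estimation

We now show that the exponent in Theorem 3.3 is optimal and that foreknowledge must be excluded. Both facts come from an affine change of variable in the generating function. It is of Harris–Sevastyanov type [1], and parallels the known confounding of sampling and birth–death rates [16].

Consider a sequence of models indexed by $N$. Say that an estimator is *$(\Lambda,\Gamma)$-accurate* for it if
$$\Pr[\,n/\Lambda\le\hat n\le\Lambda n\mid|T|=n\,]\to1\qquad(N\to\infty)$$
uniformly over possible sizes $n\in[N/\Gamma,2N]$. The estimator may know $N$ and the two models being compared.

**Theorem 5.1.** *Let $f$ be critical of index $\alpha\in(1,2]$, and let $\Lambda>1$. There are a critical law $\tilde f$ of index $\alpha$ and constants $\Gamma,\delta_0>0$ with the following property. Let $\delta=\delta_N\le\delta_0$ satisfy $\delta N\to\infty$, and let $P$ be $\delta$-sampling of an $f$-tree. No estimator is $(\Lambda,\Gamma)$-accurate for both $P$ and $Q$, in either of these cases:*

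*(a) $Q$ is an $\tilde f$-tree whose nodes post independently given the tree, with probability $\delta$ if they have children and with a suitable probability in $[\delta,\Gamma\delta]$ otherwise.*

*(b) $\delta=O(N^{-\alpha/(\alpha+1)})$, and $Q$ is $\tilde\delta$-sampling of an $\tilde f$-tree for a suitable $\tilde\delta\in[\delta,\Gamma\delta]$.*

*Proof.* Let $\lambda=1/(10\Lambda^2)$, and define
$$\tilde f(z)=1-\frac{1-f(1-\lambda+\lambda z)}{\lambda}.$$
Its constant term is $\varphi(\lambda)/\lambda>0$. For $i\ge1$, its $i$-th coefficient is $\Pr[\mathrm{Bin}(\xi,\lambda)=i]/\lambda$. So it is a probability generating function of mean one. If $\alpha=2$, then $\tilde f''(1)=\lambda f''(1)$. Otherwise its tail is asymptotic to $\lambda^{\alpha-1}\Pr[\xi>x]$. In both cases it has index $\alpha$. Take $\Gamma=\max(8/\lambda,\,1+1/\varphi(\lambda))$, and take $\delta_0$ small.

*The law of the observed tree.* We let the estimator see the left-to-right order of revealed children, which can only help it. Consider a model in which the pairs (exposure indicator $X_v$, offspring number $\xi_v$) are independent and identically distributed. Write $G_x(z)=\mathbb E[z^\xi;X=x]$.

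The probability $q$ that something is exposed solves $1-q=G_0(1-q)$. The solution in $[0,1]$ is unique, since $G_0$ is convex and $G_0(1)<1$. Let $t$ be a nonempty observed tree in which node $v$ has mark $x_v$ and $k_v$ children. Summing over the unrevealed children of each node gives
$$\Pr[t]=\prod_{v\in t}\frac{G_{x_v}^{(k_v)}(1-q)}{k_v!}.\tag{9}$$
Under $P$ we have $G_0=(1-\delta)f$ and $G_1=\delta f$. From now on $G_x$ and $q$ refer to $P$. Then $\delta f(1-q)=\varphi(q)$, so $q\asymp\delta^{1/\alpha}$, and $q<\lambda$ for small $\delta_0$.

*Model (a).* Let childless nodes post with probability $\delta\,(1+(1-\lambda)/\varphi(\lambda))$. The generating functions of this model are $\tilde G_1=\delta\tilde f+\delta(1-\lambda)/\lambda$ and $\tilde G_0=\tilde f-\tilde G_1$. They satisfy
$$\tilde G_1(1-u)=\frac{G_1(1-\lambda u)}{\lambda},\qquad 1-\tilde G_0(1-u)=\frac{1-G_0(1-\lambda u)}{\lambda}.$$
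So something is exposed with probability $q/\lambda$. Since no observed leaf is unexposed, the factor of every $v$ in (9) is $\lambda^{k_v-1}$ times its value under $P$. As $\sum_v(k_v-1)=-1$,
$$Q[t]=P[t]/\lambda\quad\text{for every nonempty }t.\tag{10}$$

*Model (b).* Choose $\tilde\delta$ by $(1-\tilde\delta)\tilde f(1-q/\lambda)=1-q/\lambda$, so that again something is exposed with probability $q/\lambda$. Then $\tilde\delta\tilde f(1-q/\lambda)=\delta f(1-q)/\lambda$. Since $\tilde f(1-q/\lambda)\le f(1-q)$, and both tend to $1$ as $\delta\to0$, we have $\delta/\lambda\le\tilde\delta\le2\delta/\lambda$.

Compare (9) with model (a). The factors of leaves are equal. Those of exposed internal nodes are multiplied by $\tilde\delta/\delta\ge1$, and the others by $(1-\tilde\delta)/(1-\delta)$. Hence
$$Q[t]\ge(1-\tilde\delta)^{|t|}P[t].\tag{11}$$

*The sizes differ.* Suppose that $\hat n$ is accurate for $P$. For a constant $J$, let $\mathcal O$ be the event that:

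- $\hat n\ge N/\Lambda$;
- the number of exposed nodes lies in $[\delta N/2,4\delta N]$; and
- $|V|\le JqN$.

By (2), $P[N\le|T|\le2N]=\Omega(N^{-1/\alpha})$. Given this event, the first two conditions hold with probability $1-o(1)$. The $i$-th node in breadth-first order, given that it exists, is revealed with probability $q$. So
$$\mathbb E\big[|V|;\,|T|\le2N\big]\le q\,\mathbb E\min(|T|,2N)=O(qN^{1-1/\alpha}).$$
For large $J$, Markov's inequality now gives $P[\mathcal O]=\Omega(N^{-1/\alpha})$. Then also $Q[\mathcal O]=\Omega(N^{-1/\alpha})$. This follows from (10) in case (a), and from (11) and $\tilde\delta qN=O(1)$ in case (b).

Under $Q$, the exposure indicators in breadth-first order are independent with a common mean $\rho\in[\delta/\lambda,2\delta/\lambda]$. Let $N'=\lceil8\lambda N\rceil$ and
$$Z=\sum_{i\le\min(|T|,N')}(X_i-\rho).$$
This is a stopped martingale, so $\mathbb EZ^2\le\rho\,\mathbb E\min(|T|,N')=O(\delta N^{1-1/\alpha})$. On $\mathcal O$, if $|T|>N'$ then $Z\le-4\delta N$, and if $|T|<\lambda N/8$ then $Z\ge\delta N/4$. By Chebyshev's inequality,
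$$Q\big[\mathcal O,\ |T|\notin[\lambda N/8,N']\big]=O\big(N^{-1/\alpha}/(\delta N)\big)=o(N^{-1/\alpha}).$$

By (2), the sizes in $[\lambda N/8,N']$ have total probability $O(N^{-1/\alpha})$. So for some $n$ in this interval, $Q[\hat n\ge N/\Lambda\mid|T|=n]$ is bounded away from zero. But $N/\Lambda>\Lambda N'$ for large $N$, so $\hat n$ is not accurate for $Q$. $\square$

If $f$ allows at most two children, so does $\tilde f$. Part (a) therefore also shows that the guarantee of [3] for arbitrary fixed trees does not extend to unequal rates, even for binary trees and independent posting.

Next we show that the long window in Theorem 4.1 is needed, however wide the cascade is.

**Theorem 5.2.** *Let $\delta\le1/4$, $h\ge1$ and $\gamma=(1-2\delta)^h$. For each $d\ge1$ there are two exchangeable cascades with at most two children per node, and rules with floor $\delta$, whose observed trees have the same law. In both, $N_d=\dots=N_{d+h-1}$. As $d\to\infty$, the ratio $N_d/2^{d-1}$ tends in probability to $1$ in the first and to $1+\gamma$ in the second.*

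*Proof.* Start both with a fully exposed complete binary tree down to generation $d-1$. Each node of that generation has two potential children. Each is present independently, with probability $1/2$ in the first cascade and $(1+\gamma)/2$ in the second. Every child that is present begins a path of $h$ nodes. The claims about sizes follow.

Mark the paths independently. In the first cascade, use the law $\mu$ of $h$ independent bits of mean $2\delta$. In the second, use $(\mu+\gamma\nu)/(1+\gamma)$, where $\nu$ is the point mass at the all-zero word. Under this law, the next bit after $i<h$ initial zeros is $1$ with probability
$$\frac{2\delta(1-2\delta)^i}{(1-2\delta)^i+\gamma}\ge\delta,$$
and after any other prefix it is $1$ with probability $2\delta$. So both rules have floor $\delta$.

In both cascades, a potential child yields each nonzero word $w$ with probability $\mu(w)/2$, and is otherwise invisible. The observed trees therefore have the same law. $\square$

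Since $\gamma\ge e^{-4\delta h}$, a small relative error $\epsilon$ requires a window of $\Omega(\delta^{-1}\log(1/\epsilon))$ generations in the worst case.

## 6 The Iraq-War Petition

The published counts indicate how much the correction may matter. In [3], there are 620 exposed nodes, and 63 of the 17,562 internal nodes are exposed. This gives their estimate of about 173,000 signers.

Section 3 suggests measuring the posting rate only on nodes far above the leaves. Among internal nodes more than ten steps from every leaf, [3] reports 15 exposures out of 12,211. That rate would give
$$620\cdot 12{,}211/15\approx505{,}000$$
signers, nearly three times as many.

This figure is an illustration and is not covered by our theorems. The reported set of nodes is not exactly a core, the exposures have not been thinned, and the calculation rests on 15 events.

## 7 Conclusion

Once a critical cascade has a sufficient posting floor, its size can be estimated without knowing how posting depends on the past. The floor required is, up to logarithmic factors, the rate already required under independent posting. For exchangeable cascades that stay wide for long enough, generation sizes can be recovered even when growth and posting both change in unknown ways.

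Several questions remain. We do not know whether the logarithms in Theorem 3.3 can be removed, or what the best error is above the threshold. The width required in Theorem 4.1 is a large polynomial in $1/\delta$, which we have not optimized. It would also be useful to know which kinds of inherited forwarding behavior can be accommodated, given the obstruction in Theorem 5.1.
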